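# Brownian Motion at the Critical Transition of Non-Hermitean Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the first complex eigenvalues appear in the Hatano–Nelson ring of $N$ sites and in its "one way" limit. The site energies are independent, with a common bounded density and a finite moment of some positive order. Suppose that the Lyapunov exponent has a unique, quadratic minimum, at which the density of states is continuous. We prove that the first collision of eigenvalues occurs at a distance of order $N^{-1/3}$ from this minimum and follows Chernoff's distribution. When the field exceeds its sample-dependent critical value by an amount of order $N^{-2/3}$, the number of complex eigenvalues is of order $N^{2/3}$. After rescaling, they trace the graph of a Brownian motion with parabolic drift. The hypotheses hold for Lorentzian disorder in both models. We also obtain the scaling limit at local maxima and at extrema of higher order, where the density of states is continuous and positive.

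## 1. Introduction

A disordered system in an imaginary gauge field may keep a real spectrum up to a critical strength of the field. Hatano and Nelson [1] found this effect in their study of flux lines in superconductors, where the arrival of complex eigenvalues signals depinning. Their Hamiltonian acts on a ring of $N\ge3$ sites by
$$
(H(g)\psi)_n=e^{g}\psi_{n+1}+\tau e^{-g}\psi_{n-1}+w_n\psi_n, \tag{1}
$$
with $\tau=1$ and $g\ge0$. The choice $\tau=0$, with any real $g$, is the "one way" model of Feinberg and Zee [2]. We treat both. Throughout, the $w_n$ are real and independent, have a common bounded density $P$, and satisfy $\mathbb E|w_n|^\alpha<\infty$ for some $\alpha\in(0,1]$.

Let $\rho$ be the density of states of the hermitean operator $\tau(\psi_{n+1}+\psi_{n-1})+w_n\psi_n$ on the infinite chain, and put
$$
L(z)=\int\log|z-\lambda|\,\rho(\lambda)\,d\lambda . \tag{2}
$$
For $\tau=0$ we have $\rho=P$. For $\tau=1$, Thouless's formula identifies $L$ with the Lyapunov exponent, and we use that name in both cases. One has $\rho\le\|P\|_\infty$, and $L$ is continuous and tends to infinity with $|z|$.

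Feinberg and Zee solved the one way model at $g=0$ for a Lorentzian $P$ of width $\gamma$. Its averaged spectrum consists of two circular arcs and two real "wings", and the arcs shrink to a point at $\gamma=1$. They observed large fluctuations between samples near this value, and asked about the nature of the transition.

The two phases have since become well understood. The complex eigenvalues approach the curve $L(z)=g$. This was proved for $\tau=1$ by Goldsheid and Khoruzhenko [3]; see also [4, 5], and [6] for $\tau=0$. Away from the real axis, they are regularly spaced along the curve [7]. Goldsheid and Sodin [8] proved that an eigenvalue starting at $E$ stays exactly real for $g\le L(E)-\varepsilon$, and Haeming [9] found the exponential rate of its displacement. These results need no density for $w_n$ and locate the transition at $g=\min L$. They do not resolve the transition itself, which is our subject.

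A simple estimate suggests the answer. Suppose that $L$ has a unique minimum on the real line at $E_0$, that $L(E_0+x)-L(E_0)\sim\kappa x^2$ with $\kappa>0$, and that $\rho$ is continuous at $E_0$, with value $\rho_0$. In the one way model, eigenvalues near $E$ leave the axis roughly when $Ng$ reaches $\sum_n\log|E-w_n|$. The increment of this sum from $E_0$ to $E_0+x$ has mean about $N\kappa x^2$. Because of the logarithmic singularity, its variance is about $\pi^2N\rho_0|x|$, as for a random walker. The mean and the fluctuation balance at
$$
|x|=\delta=\left(\frac{\pi^2\rho_0}{\kappa^2N}\right)^{1/3}.
$$

We prove that, under these assumptions, this picture is asymptotically exact in both models. Let $Y(t)=B(t)+t^2$, with $B$ a standard two-sided Brownian motion, and let $Y$ attain its minimum $Y_*$ at $t_*$. Let $g_*$ be the largest field at which the spectrum is real. Then, in the sense of convergence in law, the first collision occurs at $E_0+\delta t_*$. At the field $g_*+\kappa\delta^2s$, the nearby eigenvalues lie along
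$$
z=E_0+\delta t\ \pm\ i\,\frac{\kappa\delta^2}{\pi\rho_0}\,\big(Y_*+s-Y(t)\big)_+ . \tag{3}
$$
The smooth arcs are thus born as Brownian graphs. The precise statements are Theorems 1 and 2 in Section 5.

The law of $t_*$ was introduced by Chernoff [10] and computed by Groeneboom [11]. Our control of the minimum follows the "cube root" method of Kim and Pollard [12]. Cutting a localized system into independent pieces is a standard device, used by Minami [13]. Central limit theorems for eigenvalue counts in shrinking intervals are known [14, 15]. Here we need a functional limit theorem for the logarithm of the determinant, together with control of the determinant at each of its turning points.

## 2. Collisions of eigenvalues

In the expansion of $\det(z-H(g))$, only the two permutations that circle the ring depend on $g$. Hence, as in [2, 7],
$$
\det(z-H(g))=\Delta(z)-e^{Ng}-\tau e^{-Ng}. \tag{4}
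$$
For $\tau=0$ we have $\Delta(z)=\prod_n(z-w_n)$, and for $\tau=1$ it is the trace of the transfer matrix. In both cases $\Delta(z)=\det(z-K)$ with $K$ hermitean: take $K=\operatorname{diag}(w_n)$ and $K=H(i\pi/2N)$, respectively. The zeros $\lambda_1<\dots<\lambda_N$ of $\Delta$ are almost surely simple, by (7) below. In the upper half plane we write
$$
f(z)=u(z)+i\theta(z)=\sum_k\log(z-\lambda_k),\qquad 0<\arg(z-\lambda_k)<\pi ,
$$
and we keep the notation $u=\log|\Delta|$ on the real axis.

Call $j\in\{1,\dots,N-1\}$ a *pair index* if $N-j$ is even. Then $\Delta$ is positive on $(\lambda_j,\lambda_{j+1})$ and has a single turning point $c_j$ there. We define the collision field $g_j$ by
$$
e^{Ng_j}+\tau e^{-Ng_j}=\Delta(c_j), \tag{5}
$$
with $g_j\ge0$ if $\tau=1$. In particular $|Ng_j-u(c_j)|\le\log2$. The next lemma is a polynomial version of the comb mapping of Marchenko and Ostrovskii [16].

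**Lemma 1.** *For each pair index $j$ and each $y>0$, exactly one $x_j(y)$ satisfies $\theta(x_j(y)+iy)=\pi(N-j)$. Along this curve, $u$ increases strictly from $u(c_j)$ to infinity. If $g\le g_j$, then $H(g)$ has two eigenvalues in $(\lambda_j,\lambda_{j+1})$. If $g>g_j$, it has one eigenvalue on the curve and one at the conjugate point. The remaining one or two eigenvalues are real and lie outside $[\lambda_1,\lambda_N]$.*

*Proof.* Since $\operatorname{Im}f'<0$, the function $\theta(x+iy)$ decreases strictly in $x$ from $\pi N$ to $0$. This defines $x_j(y)$, and along the curve $du/dy=|f'|^2/(-\operatorname{Im}f')>0$. Also $u\ge N\log y$. For $\lambda_j<x<\lambda_{j+1}$ and $y\to0$,
$$
\theta(x+iy)=\pi(N-j)+y\,\Delta'(x)/\Delta(x)+O(y^3).
$$
As $\Delta'/\Delta$ changes sign at $c_j$, we get $x_j(y)\to c_j$.

On the curve, $\Delta=e^u$. So for each $a>0$, every pair index supplies two roots of $\Delta=a$, counted with multiplicity, and they are real exactly when $a\le\Delta(c_j)$. There is a further root above $\lambda_N$, and one below $\lambda_1$ if $N$ is even. This accounts for all $N$ roots. For $\tau=1$ the matrix $H(0)$ is hermitean, so $\Delta(c_j)\ge2$ and (5) is solvable. ∎

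The spectrum is therefore real if and only if $g\le g_*=\min_jg_j$. We denote by $E_*$ the point $c_j$ of a minimizing index. This is where the first collision takes place.

## 3. Many impurities on short energy scales

Let $K_\Lambda$ denote $K$ if $\Lambda$ is the ring, the operator of the infinite chain if $\Lambda=\mathbb Z$, and a restriction of either if $\Lambda$ is an interval. On an interval, the phases in $K$ can be removed by a diagonal unitary matrix.

We use two standard estimates, valid for any hermitean hopping term [13, 17]. The first is spectral averaging, combined with Jensen's inequality:
$$
\mathbb E\,|\varphi(K_\Lambda)_{nn}|^q\le\|P\|_\infty\int|\varphi(\lambda)|^q\,d\lambda,\qquad q\ge1. \tag{6}
$$
The second concerns the number $n_J$ of eigenvalues of $K_\Lambda$ in an interval $J$, for finite $\Lambda$. It consists of the bounds of Wegner and Minami,
$$
\mathbb E\,n_J\le C|J||\Lambda|,\qquad \mathbb E\,n_J(n_J-1)\le C|J|^2|\Lambda|^2 . \tag{7}
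$$

We call a quantity *negligible* if it is $O(N^{-D})$ for every $D$. Put $m=\lceil\log^2N\rceil$. Let $\Lambda_n$ consist of the sites of $\Lambda$ within distance $m$ of $n$, and let $e_n$ be the unit vector at $n$.

**Lemma 2.** *Each moment of $\|((z-K_\Lambda)^{-1}-(z-K_{\Lambda_n})^{-1})e_n\|$ is negligible, uniformly in $\Lambda$, $n\in\Lambda$ and $|\operatorname{Im}z|\ge1/N$.*

For $\tau=0$ this norm vanishes. The proof for $\tau=1$ is in the Appendix.

We write $a\prec a'$, or $a=O_\prec(a')$, if $|a|\le(\log N)^Ca'$ for large $N$, uniformly in the variables displayed. Set
$$
F(z)=\int\log(z-\lambda)\rho(\lambda)\,d\lambda,\qquad \tilde f=f-NF,\qquad n(x)=\#\{k:\lambda_k>x\}.
$$

**Proposition 3.** *Fix $E_0\in\mathbb R$ and let $b=1+2/\alpha$. With probability tending to one, all $\lambda_k$ lie in $[-N^b,N^b]$ and the following bounds hold. Here $z=x+iy$ and $z'=x'+iy'$, with $|x|,|x'|\le N^b$ and $y,y'\in[1/N,1]$.*

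*(a) $\tilde f(z)-\tilde f(z')\prec\sqrt{N|z-z'|}$.*

*(b) $\theta(E+iv)-\pi n(E)\prec Ny$ for all real $E$ and $0<v\le y$.*

*(c) $n(x)-n(x')-N\int_x^{x'}\rho\prec1+\sqrt{N|x-x'|}$.*

*(d) $u(x+i/N)-u(x)\prec1$ if $x=E_0$ or $x$ is one of the $c_j$.*

*Proof.* The bound on the $\lambda_k$ follows from the moment assumption. Cover $[-N^b,N^b]$ by overlapping intervals of length $2N^{-b-3}$ and apply (7). With probability $1-O(1/N)$, all gaps between the $\lambda_k$, and their distances from $E_0$, are at least $N^{-b-3}$.

In $f'(z)=\sum_n(z-K)^{-1}_{nn}$, replace $K$ by $K_{\Lambda_n}$ in the $n$th term. By Lemma 2 the error has negligible moments, and each new term has mean $F'(z)$ up to a negligible error. Each is bounded by $1/y$ and has second moment at most $C/y$, by (6). The sites can be divided into $4m+1$ classes, in each of which these terms are independent. Bernstein's inequality in each class gives
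$$
\tilde f'(x+iy)\prec\sqrt{N/y} \tag{8}
$$
outside an event of negligible probability. Here we used $1/y\le\sqrt{N/y}$. Since $|\tilde f''|\le2N^3$, a union bound over a grid of polynomial size makes (8) simultaneous for $|x|\le N^b$ and $1/N\le y\le N^{b+1}$.

To obtain (a), put $d=|z-z'|$ and integrate (8) along the segments $z\to z+id\to z'+id\to z'$.

Next, (8) and the bound on $\rho$ give
$$
h(x,y):=\sum_k\frac{y^2}{(x-\lambda_k)^2+y^2}=-y\operatorname{Im}f'(x+iy)\prec Ny . \tag{9}
$$
So every interval of length $y\in[1/N,1]$ contains $O_\prec(Ny)$ zeros. The left side of (b) is at most $\sum_k\min(\pi/2,\,y/|E-\lambda_k|)$ in modulus, and summing over dyadic distances proves (b). Similarly,
$$
\operatorname{Im}F(x+i/N)=\pi\int_x^\infty\rho+O(N^{-1}\log N).
$$
Thus (c) follows from (a) and (b) at height $1/N$.

For (d), the equation $\sum_k(c_j-\lambda_k)^{-1}=0$ shows that the distances from $c_j$ to its two neighboring zeros differ by a factor of at most $N$. Hence each $x$ in (d) is at distance at least $N^{-b-5}$ from all zeros. Now
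$$
u(x+i/N)-u(x)=\int_0^{1/N}h(x,v)\,\frac{dv}{v}.
$$
On this range, $h(x,v)\le h(x,1/N)\prec1$ and $h(x,v)\le N^{2b+11}v^2$. The integral is therefore $O_\prec(1)$. ∎

All later bounds written with $\prec$ refer to the event of Proposition 3.

## 4. The determinant as a random walker

We now fix an extremum $E_0$ of $L$ on the real line, and assume the following.

**(A)** *For some $p\ge2$, $\kappa>0$ and $\epsilon=\pm1$,*
$$
L(E_0+x)=L(E_0)+\epsilon\kappa|x|^p+o(|x|^p)\qquad(x\to0).
$$
*The density $\rho$ is continuous at $E_0$, and $\rho_0=\rho(E_0)>0$.*

Since $\partial_yL/\pi$ is the Poisson integral of $\rho$, we have, for $y>0$,
$$
0<\partial_yL\le\pi\|P\|_\infty,\qquad \partial_yL(x+iy)\to\pi\rho_0\quad\text{as }x+iy\to E_0. \tag{10}
$$
At a global minimum, $\rho_0>0$ follows from continuity. Indeed, $L-L(E_0)$ is then positive and harmonic in the upper half plane, so Harnack's inequality gives $L(E_0+iy)-L(E_0)\ge cy$ for $y\le1$.

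The scales of the energy, of the field and of $u$ are
$$
\delta=\left(\frac{\pi^2\rho_0}{\kappa^2N}\right)^{1/(2p-1)},\qquad \beta=\kappa\delta^p,\qquad A=N\beta=\pi\sqrt{N\rho_0\delta}. \tag{11}
$$
Note that $\delta\ge cN^{-1/3}$, $A\ge cN^{1/3}$ and $\beta=o(N^{-1/2})$. Define
$$
\bar g=\frac1N\log|\Delta(E_0)|,\qquad Y_N(t)=\frac{u(E_0+\delta t+i/N)-u(E_0+i/N)}{A},
$$
and let $Y(t)=B(t)+\epsilon|t|^p$.

At the single energy $E_0$ the fluctuations are classical:
$$
\xi_N:=\sqrt N\,(\bar g-L(E_0))\Rightarrow\sigma\xi, \tag{12}
$$
where $\xi$ is a standard Gaussian variable and $\sigma>0$. For $\tau=0$ this is the central limit theorem, with $\sigma^2=\operatorname{Var}\log|E_0-w_1|$. For $\tau=1$, Le Page's theorem [18, Part A, Ch. V] gives this limit for the logarithm of the norm of the transfer matrix. The logarithms of its norm and of its spectral radius differ by a quantity bounded in probability [8, Lemma 2.2]. As the matrix has determinant one and its spectral radius tends to infinity, the same limit holds for its trace $\Delta(E_0)$.

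**Proposition 4.** *Under (A), $(\xi_N,Y_N)\Rightarrow(\sigma\xi,Y)$, in the topology of locally uniform convergence in $t$, with $\xi$ and $B$ independent.*

*Proof.* We use the auxiliary scales
$$
\eta=\delta^{11/10},\qquad r=\delta^{3/4},\qquad \ell=\lceil\delta^{-1/20}\rceil ,
$$
and set
$$
\varphi_t(\lambda)=\log\left|\frac{E_0+\delta t+i\eta-\lambda}{E_0+i\eta-\lambda}\right|,\qquad X_N(t)=\frac1A\Big(\operatorname{tr}\varphi_t(K)-N\int\varphi_t\rho\Big).
$$
For fixed $R$, Proposition 3(a) and (10) give, uniformly in $|\delta t|\le R$,
$$
Y_N(t)=X_N(t)+\frac{L(E_0+\delta t)-L(E_0)}{\beta}+O_\prec(\delta^{1/20}),\qquad X_N(t)\prec\sqrt{|t|}. \tag{13}
$$
It thus suffices to prove that $(\xi_N,X_N)\Rightarrow(\sigma\xi,B)$.

*The test function.* Let $\varphi=\varphi_t-\varphi_{t'}$ with $|t|,|t'|\le\delta^{-1/10}$. Put $d=\delta|t-t'|$ and $J=[E_0-r,E_0+r]$. Then
$$
\|\varphi\|_\infty^2\le Cd/\eta,\qquad \int\varphi^2\le Cd,\qquad \int_{J^c}\varphi^2\le Cd^2/r. \tag{14}
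$$
The first bound follows from $|\varphi|\le\log(1+d/\eta)$, and the third from $|\varphi(\lambda)|\le2d/|\lambda-E_0|$ outside $J$. For the second, $\pm\varphi/\pi$ is the Poisson integral, at height $\eta$, of the Hilbert transform of the indicator of an interval of length $d$. The Hilbert transform is an isometry of $L^2$, and the Poisson integral is a contraction.

The bounds (14) also hold, with $d=\delta$, for a fixed linear combination $\varphi=\sum a_i\varphi_{t_i}$. The next two steps apply to both kinds of $\varphi$.

*Cutting the ring.* The function $\varphi_t-\varphi_{t'}$ is the real part of $\int(\zeta-\lambda)^{-1}d\zeta$ over a segment of length $d$ at height $\eta$. By Lemma 2, we may therefore replace $\varphi(K_\Lambda)e_n$ by $\varphi(K_{\Lambda_n})e_n$. In each $L^q$, the error is $d$ times a negligible quantity. In particular, $\mathbb E\operatorname{tr}\varphi(K)=N\int\varphi\rho$ up to such an error.

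Cut the ring into intervals $I$ of lengths between $\ell$ and $2\ell$, and put $T_I=\operatorname{tr}\varphi(K_I)$. Make the replacement in every diagonal element of $\varphi(K)$ and of $\varphi(K_I)$. The resulting elements agree, except at the $2m$ sites nearest to each cut. Up to an error of the same kind,
$$
\operatorname{tr}\varphi(K)=\sum_IT_I+\sum_{\text{cuts }k}R_k . \tag{15}
$$
The $T_I$ are independent of one another. So are the $R_k$, since each depends only on the sites within distance $2m$ of its cut. We have $|R_k|\le4m\|\varphi\|_\infty$, and (6) gives
$$
\sum_k\operatorname{Var}R_k\le C(N/\ell)\,m^2d=o(Nd). \tag{16}
$$

*The variance in one interval.* Write $T_I=T'+T''$, where $T'$ comes from the eigenvalues in $J$ and $T''$ from the others. By (6) and (14),
$$
\mathbb E\,T''^2\le C\ell^2d^2/r\le C\ell d\,\delta^{1/10},
$$
and the same bound holds for $\mathbb E\operatorname{tr}(\varphi^21_{J^c})(K_I)$. By (7), both $(\mathbb ET')^2$ and the contribution of distinct eigenvalues to $\mathbb E\,T'^2$ are bounded in modulus by
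$$
C\|\varphi\|_\infty^2\ell^2r^2\le C\ell d\,\delta^{7/20}.
$$
Also $\mathbb E\operatorname{tr}\varphi^2(K_I)\le C\ell d$ by (6). Hence
$$
\operatorname{Var}T_I=\mathbb E\operatorname{tr}\varphi^2(K_I)+o(\ell d).
$$
Now $\varphi^2(K_I)_{nn}=\|\varphi(K_I)e_n\|^2$. At sites farther than $m$ from the ends of $I$, Lemma 2 lets us replace its mean by $\int\varphi^2\rho$. Doing so at the other sites costs $O(md)$. Therefore, uniformly in $t,t'$,
$$
\sum_I\operatorname{Var}T_I=N\int\varphi^2\rho+o(Nd). \tag{17}
$$

*Tightness.* A sum of independent centered variables, each bounded by $M$ and with total variance $V$, has fourth moment at most $3V^2+M^2V$. For both sums in (15), we have $V\le CNd$ and $M^2\le C\ell^2d/\eta\le CNd$. It follows that
$$
\mathbb E|X_N(t)-X_N(t')|^4\le C|t-t'|^2,\qquad |t|,|t'|\le\delta^{-1/10}.
$$
Since $X_N(0)=0$, Kolmogorov's criterion and its maximal inequality show that $X_N$ is tight and that
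$$
\mathbb E\sup_{|t|\le T}|X_N(t)|^4\le CT^2,\qquad T\le\delta^{-1/10}. \tag{18}
$$

*The limit.* Take $\varphi=\sum a_i\varphi_{t_i}$ and $\chi=\sum a_i1_{[0,t_i]}$, where $1_{[0,t]}$ means $-1_{[t,0]}$ for $t<0$. Since $\eta/\delta\to0$, the function $\varphi(E_0+\delta\,\cdot)/\pi$ converges in $L^2$ to the Hilbert transform of $\chi$, up to sign. The function $\rho(E_0+\delta\,\cdot)$ is bounded and tends pointwise to $\rho_0$. By (17),
$$
A^{-2}\sum_I\operatorname{Var}T_I\to\int\chi^2=\operatorname{Var}\sum a_iB(t_i).
$$
Moreover $|T_I|\le C\ell\log N=o(A)$. Lindeberg's theorem and (16) give convergence of the finite-dimensional distributions. Thus $X_N\Rightarrow B$.

*Independence.* Let
$$
\omega(\lambda)=\log\left|\frac{E_0+i/N-\lambda}{E_0+iN^{b+1}-\lambda}\right|,
$$
so that $\|\omega\|_\infty\le C\log N$. By Proposition 3, $N\bar g$ equals $\operatorname{tr}\omega(K)$ plus a deterministic constant, up to $O_\prec(1)$. The decomposition (15) applies to $\omega$, with a vertical segment of integration. The terms from the cuts have total variance at most $C(N/\ell)m^2\log^2N=o(N)$.

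Hence $\xi_N$ equals $\sum_IU_I$ plus a deterministic constant, up to an error tending to zero in probability, where $U_I=N^{-1/2}\operatorname{tr}\omega(K_I)$. For the linear combination $\varphi$, we have $\mathbb E|T'|\le C\ell r\log N$ and $\mathbb E|T''|\le C\ell\delta^{5/8}$. For fixed real $a$, it follows that
$$
\sum_I\big|\operatorname{Cov}(e^{iaU_I},e^{iT_I/A})\big|\le\frac{2|a|}A\sum_I\|U_I\|_\infty\,\mathbb E|T_I|\le C\ell\,\delta^{1/8}\log N\to0 .
$$
The pairs $(U_I,T_I)$ are independent of one another. So the joint characteristic function of the two sums factorizes in the limit, and (12) completes the proof. ∎

## 5. Critical transitions

We now return to the eigenvalues of $H(g)$. Put $t_j=(c_j-E_0)/\delta$, and magnify the plane by
$$
\mathcal S(x+iy)=\Big(\frac{x-E_0}{\delta},\ \frac{\pi\rho_0\,y}{\beta}\Big).
$$
The limiting spectra are the random curves
$$
\Gamma_s=\big\{\big(t,\pm(s-Y(t))_+\big):t\in\mathbb R\big\}.
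$$
Convergence of closed sets is meant in the Fell topology: every point of the limit is a limit of points of the sets, and every accumulation point of such points belongs to the limit.

**Theorem 1.** *Assume (A) and fix $T>0$. The following hold uniformly over pair indices with $|t_j|\le T$ and over $|s|\le T$, with errors tending to zero in probability. The collision fields satisfy*
$$
g_j=\bar g+\beta\,\big(Y_N(t_j)+o(1)\big). \tag{19}
$$
*At $g=\bar g+\beta s$, the map $\mathcal S$ sends the two eigenvalues of pair $j$ to*
$$
\big(t_j,\ \pm(s-Y_N(t_j))_+\big)+o(1). \tag{20}
$$
*The number of $t_j$ in an interval $I\subset[-T,T]$ is $(\tfrac12|I|+o(1))N\rho_0\delta$. For each fixed $s$,*
$$
\mathcal S\big(\operatorname{spec}H(\bar g+\beta s)\big)\Rightarrow\Gamma_s .
$$

For $\epsilon=1$ this describes the birth of a loop of complex eigenvalues. For $\epsilon=-1$ it describes the merging of two loops, as the real segment between them disappears.

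*Proof.* Equation (19) follows from (5) and Proposition 3(d). The count of the $t_j$ follows from Proposition 3(c), because the turning points interlace the zeros and every second index is a pair index.

Suppose that $x\in(\lambda_j,\lambda_{j+1})$, or that $x=x_j(y)$ with $0<y\le\eta$. Since $n(c_j)=N-j$, Proposition 3(b) gives $n(x)-n(c_j)\prec N\eta$, which is $o(N\delta)$. Now use Proposition 3(c), the monotonicity of $n$, and $\rho_0>0$. If either $x$ or $c_j$ lies within $O(\delta)$ of $E_0$, then
$$
x-c_j=o(\delta). \tag{21}
$$
If $g\le g_j$, equations (19) and (21) already prove (20).

Let $g>g_j$. We combine Proposition 3(a), (d), equations (10) and (21), and the tightness of $Y_N$. Uniformly for $1/N\le y\le\eta$, they give
$$
\frac{u(x_j(y)+iy)-N\bar g}{A}=Y_N(t_j)+(1+o(1))\frac{\pi\rho_0y}{\beta}+o(1). \tag{22}
$$
By Lemma 1, the left side increases for all $y>0$. By (4), it equals $s+O(1/A)$ at the eigenvalue. Since $\eta/\beta\to\infty$, the eigenvalue has height $y<\eta$.

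If $y\ge1/N$, solving (22) gives the second coordinate of (20). If $y<1/N$, then $y/\beta=o(1)$, while (22) at height $1/N$ gives $s\le Y_N(t_j)+o(1)$. So the same formula holds. The first coordinate is given by (21).

Finally, (21) shows that any eigenvalue in a bounded part of the magnified plane belongs to a pair with bounded $t_j$. The $t_j$ become dense, so (20) and Proposition 4 give the convergence of the spectrum. ∎

To find the first collision in the whole spectrum, we must also exclude competition from distant energies. For $\epsilon=1$, the process $Y$ tends to infinity with $|t|$. Its minima over two disjoint closed intervals are almost surely different, because the increment across the gap between them is an independent Gaussian variable. So $Y$ attains its minimum $Y_*$ at a unique point $t_*$. For $p=2$, the law of $t_*$ is Chernoff's distribution.

**Theorem 2.** *Suppose that $L$ attains its minimum over $\mathbb R$ only at $E_0$, and that (A) holds there. Then*
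$$
\Big(\sqrt N\,(g_*-L(E_0)),\ \frac{E_*-E_0}{\delta},\ \frac{g_*-\bar g}{\beta}\Big)\Rightarrow(\sigma\xi,\ t_*,\ Y_*), \tag{23}
$$
*with $\xi$ independent of $Y$. Let $\mathcal N(g)$ be the total number of non-real eigenvalues of $H(g)$. Jointly with (23), for each $s>0$,*
$$
\frac{\mathcal N(g_*+\beta s)}{N\rho_0\delta}\Rightarrow\operatorname{Leb}\{t:Y(t)<Y_*+s\},\qquad
\mathcal S\big(\operatorname{spec}H(g_*+\beta s)\big)\Rightarrow\Gamma_{Y_*+s}. \tag{24}
$$

*Proof.* For large fixed $R$, Proposition 3(c) puts at least half of the zeros within $R/2$ of $E_0$. If $|c_j-E_0|>R$, we then have $u(c_j+i)\ge\frac N2\log\frac R2$, since all terms in this sum are nonnegative. Proposition 3(a), (d) and (10) give
$$
g_j\ge\tfrac12\log\tfrac R2-\pi\|P\|_\infty-o(1)\ge L(E_0)+1 \tag{25}
$$
for all these indices, once $R$ is large enough.

For $|\delta t|\le R$, the uniqueness of the minimum and (A) bound the deterministic term in (13) below by $3c|t|^p$, for some $c>0$. If $|t|\ge\delta^{-1/10}$, the second part of (13) gives $|X_N(t)|\le c|t|^p$ for large $N$.

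Now fix $T\ge1$. By (18) and Markov's inequality on dyadic intervals, the probability that $|X_N(t)|>c|t|^p$ somewhere in $T\le|t|\le\delta^{-1/10}$ is at most
$$
C\sum_{k\ge0}(2^kT)^{2-4p}\le C'T^{2-4p}.
$$
By Proposition 3(d), the error in (19) is uniform over all pair indices. Using (25) as well, we conclude that with probability at least $1-C'T^{2-4p}-o(1)$,
$$
(g_j-\bar g)/\beta\ge cT^p\quad\text{whenever }|t_j|\ge T. \tag{26}
$$

We also have $g_*\le\bar g+o(\beta)$, since $Y_N(0)=0$. So, except with a probability that is small for large $T$, only pairs with $|t_j|<T$ have collided at the field $g_*+\beta s$. On $[-T,T]$, Theorem 1 expresses their collision fields through the values of $Y_N$ at asymptotically equidistributed points. Apply Proposition 4 and the uniqueness of $t_*$, and then let $T\to\infty$. This proves (23), where the first coordinate uses $\beta=o(N^{-1/2})$.

We have $\mathcal N(g)=2\#\{j:g_j<g\}$, so the same argument gives the first limit in (24), provided that the level set $\{Y=Y_*+s\}$ has measure zero. For $t\ne t'$, the event $Y(t)=Y(t')$ has probability zero. By Fubini's theorem, almost surely the set of such $(t,t')$ has planar measure zero. Every level set of $Y$ is then null.

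The second limit in (24) follows because (20) is uniform in $s$. ∎

The window of width $\beta$ is much narrower than the fluctuation of $g_*$ between samples. If the field is fixed in advance, one sees a different exponent.

**Corollary 3.** *Under the assumptions of Theorem 2, let $g=L(E_0)+v/\sqrt N$ with $v\in\mathbb R$ fixed. The probability that the spectrum is real tends to $\mathbb P(\sigma\xi\ge v)$, and*
$$
\frac{\mathcal N(g)}{N^{1-1/(2p)}}\Rightarrow2\rho_0\left(\frac{(v-\sigma\xi)_+}{\kappa}\right)^{1/p}. \tag{27}
$$

*Proof.* The first claim follows from (23). For the second, (25) allows us to restrict to $x=c_j-E_0\in[-R,R]$. Proposition 3 gives
$$
g_j=L(c_j)+\xi_N/\sqrt N+O_\prec\big(\sqrt{|x|/N}+1/N\big).
$$
The error is $o(N^{-1/2})$ for $|x|\le N^{-1/(4p)}$, and $o(|x|^p)$ otherwise. Hence the pairs with $g_j<g$ fill the interval
$$
|x|\le N^{-1/(2p)}\big((v-\xi_N)_+/\kappa\big)^{1/p},
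$$
up to intervals of length $o(N^{-1/(2p)})$ at its ends. Proposition 3(c) counts them. ∎

## 6. Lorentzian and box distributions

Our first example is the one way model with $P(w)=1/(\pi(1+w^2))$. Here $L(E)=\frac12\log(1+E^2)$, so Theorem 2 applies with
$$
E_0=0,\quad p=2,\quad \kappa=\tfrac12,\quad \rho_0=1/\pi,\quad \sigma=\pi/2,\quad \delta=(4\pi/N)^{1/3}.
$$
The Hamiltonian of [2], with unit hopping and Lorentzian width $\gamma$, is $\gamma H(-\log\gamma)$. Its spectrum is real exactly when $\gamma\ge\gamma_*=e^{-g_*}$, and $\sqrt N(\gamma_*-1)$ is asymptotically a centered Gaussian of variance $\pi^2/4$. As $\gamma$ increases, the last complex pair reaches the axis at a point distributed asymptotically as $(4\pi/N)^{1/3}t_*$.

At $\gamma=1$, the spectrum is entirely real with probability tending to $1/2$, and the number of complex eigenvalues satisfies
$$
N^{-3/4}\mathcal N\Rightarrow2\sqrt{\xi_+/\pi}.
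$$
This quantifies the fluctuations near the transition that were reported in [2].

Next take the one way model with $P$ uniform on $[-V,V]$. Then
$$
L'(E)=\frac1{2V}\log\left|\frac{V+E}{V-E}\right|
$$
has the sign of $E$. Theorem 2 applies with $E_0=0$, $p=2$, $L(0)=\log V-1$, $\kappa=1/(2V^2)$, $\sigma=1$ and $\delta=V(2\pi^2/N)^{1/3}$.

Finally let $\tau=1$, and let $w_n$ be the sum of a bounded variable $w_n'$ and an independent Lorentzian variable of width $\gamma$. By Lloyd's formula [19], averaging over the Lorentzian part shifts $z$ to $z+i\gamma$ in the Green's function. Thus
$$
L(E)=\tfrac12\int\log\big((E-\lambda)^2+\gamma^2\big)\,d\nu'(\lambda),
$$
where $\nu'$ is the density of states measure for the potential $w'$. Both $L$ and $\rho$ are real analytic, and $\rho>0$. So (A) holds at every local extremum, with $p$ even.

If $|w'_n|\le a$ and $\gamma>2a+4$, then $L''>0$ on $[-a-2,a+2]$, and $L$ increases away from this interval on both sides. Theorem 2 then applies with $p=2$.

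For purely Lorentzian disorder, no restriction on $\gamma$ is needed. In this case
$$
4\cosh L(E)=\sqrt{(E+2)^2+\gamma^2}+\sqrt{(E-2)^2+\gamma^2},
$$
and the right side is even and strictly convex. Theorem 2 applies with $E_0=0$, $p=2$, $\sinh L(0)=\gamma/2$, and
$$
\kappa=\frac{\gamma}{2(4+\gamma^2)^{3/2}},\qquad \rho_0=\frac1{\pi\sqrt{4+\gamma^2}},\qquad \delta^3=\frac{4\pi(4+\gamma^2)^{5/2}}{\gamma^2N}.
$$

## 7. Conclusion

At a unique quadratic minimum of $L$ satisfying (A), the transition involves three scales. The critical field fluctuates by $N^{-1/2}$, the first collision is displaced by $N^{-1/3}$, and the Brownian spectrum (3) occupies a window of fields of width $N^{-2/3}$. The disorder and the choice between the two models enter only through the constants $E_0$, $L(E_0)$, $\kappa$, $\rho_0$ and $\sigma$.

Our proofs use the bounded density in an essential way. They do not cover the two-valued distribution also considered in [2], and they concern eigenvalues only. Another natural question is the limiting process of eigenvalues at a fork, where an arc meets a wing and $L'\ne0$. Formally this is the case $p=1$ of (11). The scale $\delta$ is then the level spacing, so the Gaussian approximation used here no longer applies.

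## Appendix: Locality of the Green's function

We prove Lemma 2 for $\tau=1$. The argument is a version of the negative moment method of [20], also used in [13].

By the resolvent identity, the norm in the lemma is at most
$$
N\sum_k|(z-K_{\Lambda_n})^{-1}_{kn}|,
$$
where $k$ runs over those of the sites $n\pm m$ that belong to $\Lambda$. The norm is also at most $2N$. It therefore suffices to show that each term has negligible mean. By reflection, we may take $k=n+m$.

Write $\Lambda_n=[a,n+m]$ and $D_{[i,j]}(z)=\det(z-K_{[i,j]})$, with empty determinants equal to one. Put $r_k=D_{[a,k]}/D_{[a,k-1]}$ and $1/r_{a-1}=0$. Cramer's rule gives
$$
|(z-K_{\Lambda_n})^{-1}_{n+m,n}|=\prod_{k=n}^{n+m}|r_k|^{-1},\qquad r_k=z-w_k-1/r_{k-1}. \tag{A.1}
$$
Since $P$ is bounded, there is $Q\ge1$ with $\mathbb E|\zeta-w_1|^{-1/2}\le Q^{1/2}$ for every complex $\zeta$. By Jensen's inequality, $\mathbb E|\zeta-w_1|^{-s}\le Q^s$ for $0<s\le\frac12$.

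A product of $q$ consecutive factors is
$$
r_{k+1}\cdots r_{k+q}=D_{[k+1,k+q]}-r_k^{-1}D_{[k+2,k+q]}=(\zeta-w_{k+1})\,D_{[k+2,k+q]},
$$
where $\zeta$ does not depend on $w_{k+1}$. Integrate first over $w_{k+1}$. The determinants have real zeros, so $|D(z)|\ge|D(x)|$ for $x=\operatorname{Re}z$. Writing $D_q=D_{[1,q]}$, we obtain
$$
\mathbb E\big[\,|r_{k+1}\cdots r_{k+q}|^{-s}\ \big|\ w_a,\dots,w_k\big]\le Q^s\,\mathbb E|D_{q-1}(x)|^{-s}. \tag{A.2}
$$
We now make the right side uniformly smaller than one.

Since $P$ is bounded and integrable, $\mathbb E|x-w_1|^{-1/2}\to0$ as $|x|\to\infty$. So $q=2$ and $s=\frac12$ suffice for $|x|\ge R$, if $R$ is large.

For $|x|\le R$, write
$$
q^{-1}\mathbb E\log|D_q(x)|=\int\log|x-\lambda|\,\rho_q(\lambda)\,d\lambda .
$$
The mean eigenvalue densities $\rho_q$ are bounded by $\|P\|_\infty$ and converge weakly to $\rho$. Truncating the logarithm to $[-M,M]$ raises the integral by at most $2\|P\|_\infty e^{-M}$. The truncated integrals converge uniformly in $|x|\le R$ as $q\to\infty$. Letting then $M\to\infty$ gives
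$$
\liminf_{q\to\infty}\ \inf_{|x|\le R}\ q^{-1}\mathbb E\log|D_q(x)|\ge\min_{|x|\le R}L(x)>0,
$$
where positivity is Furstenberg's theorem [18].

Fix $q$ such that $\mathbb E\log|D_{q-1}(x)|\ge1+\log Q$ for all $|x|\le R$. On this range, $\mathbb E|D_{q-1}|^{\alpha}$ and $\mathbb E|D_{q-1}|^{-1/2}$ are bounded. A Taylor expansion in $s$ bounds the right side of (A.2) by $1-s+O(s^2)$, uniformly in $x$. This is smaller than one for a small fixed $s$.

In either range of $x$, iterating (A.2) shows that the $s$th moment of (A.1) is at most $Ce^{-cm}$. Each of the fewer than $q$ leftover factors costs at most $Q^s$. Since (A.1) is at most $N$, its mean is at most $CNe^{-cm}$, which is negligible. ∎
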